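\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\setlist{nosep}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\dist}{dist}

\title{Sticky Prices and the Duration of Informational Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stickier prices can speed up learning from purchases. We show this in the
duopoly of Lukyanov and Azova, where buyers have common values and hidden
defaults, firms reprice at Poisson times, and a small share $\varepsilon$
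of consumers compare and switch cheaply. At fixed prices, those authors
find that the public belief takes time of order $\varepsilon^{-2}$ to leave
an interval. We let firms choose prices, either continuously ($d=0$) or on a
menu with tick $d$. For any positive repricing and discount rates and
sufficiently small $\varepsilon+d$, every equilibrium without price wars has
expected exit time of order $\varepsilon^{-2}(\varepsilon+d)^{1-\gamma}$.
The exponent $\gamma\in(0,1)$ is explicit. It rises with the repricing rate
and falls with the discount rate. As $\varepsilon+d$ vanishes, almost all
belief variance comes from a few sales at outdated prices which uninformed
buyers reject. Equilibria without price wars exist when attracting the
rival's ordinary customers requires a large, unprofitable cut. When those
customers are captive, all equilibria are of this kind.
\end{abstract}

\section{Introduction}\label{sec:intro}

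A sale says little about a product when most customers buy out of habit.
The occasional buyer who has examined the alternatives cannot be told apart
from the rest. Matters are different when the price is slightly too high for
habitual customers. Anyone who still buys must then have learned something
favorable. A firm would not choose such a price, but it may be left with one
if opinion moves against it before it can reprice. How quickly the market
learns therefore depends on how much of this risk firms are willing to bear.

This paper studies that dependence in the duopoly of \citet{LA}. Each
consumer has a default seller and can pay for access to the rival and a
signal about quality. Purchases are public, defaults are hidden, and prices
can be changed only at random dates. When a share $\varepsilon$ of consumers
compare cheaply, Lukyanov and Azova show that the public belief stays in a
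given interval for a time of order $\varepsilon^{-2}$. Revealing defaults
shortens this to $\varepsilon^{-1}$. Both results hold prices fixed. The
authors leave open the firms' response to rare comparison, together with
equilibrium under continuous prices and faster repricing. We show that this
response changes the order of the learning time.

We consider equilibria without price wars, which we call orderly. In such an
equilibrium, at the relevant beliefs, neither firm is the first to go below
a price floor that keeps ordinary consumers from comparing. Strategies may
otherwise be mixed and depend on the whole public history. Our first result
supplies these equilibria at every repricing rate. If ordinary consumers are
captive, equilibria exist and all are orderly. If they can be attracted only
by a large cut that lowers current revenue, an orderly equilibrium exists
once inspection is rare and the price menu is fine.

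We next determine prices. A firm sets its price a little below the
reservation value of uninformed buyers, leaving a buffer against unfavorable
purchases. With continuous prices, the buffer can absorb a number of such
purchases that is logarithmic in $1/\varepsilon$. When the rival's price is
also near its reservation value, this number is the same in all orderly
equilibria up to an additive constant.

Our main result gives the duration of inertia. Let $\lambda$ be the arrival
rate, $\alpha$ the repricing rate, $\rho$ the discount rate, and $d\ge0$ the
price tick. For small $\varepsilon+d$, the expected exit time in every
orderly equilibrium is of order
\begin{equation}\label{eq:main}
 \frac{(\varepsilon+d)^{1-\gamma}}{\varepsilon^2},
 \qquad\text{where}\quad
 \gamma=\frac{\arcosh(1+\alpha/\lambda)}{\arcosh(1+(\alpha+\rho)/\lambda)}.
\end{equation}
With continuous prices this is $\varepsilon^{-1-\gamma}$. Every exponent
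strictly between the two found at fixed prices occurs for some repricing
rate. Stickier prices and less patient firms both make learning faster, by a
power of $\varepsilon$. The form of learning changes as well. In the limit,
the variance of beliefs comes entirely from sales at outdated prices, and
the expected number of these sales before exit stays bounded.

That a high price can make a purchase informative is a theme of
\citet{Bose2006,Bose2008}, whose monopolist chooses such a price
deliberately. Our firms try to avoid it, and the learning rate measures how
often they fail. \citet{CaminalVives1996} study duopolists whose market
shares inform consumers. \citet{AKS2022} characterize when a duopoly with
flexible prices learns eventually, and their working paper raises the
question of speed. A later version of the paper on which we build
\citep{LA2} allows unrestricted prices with two buyers and does not
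determine duration.

The speed of social learning has been studied by \citet{Vives1993},
\citet{HMT2018}, and \citet{AMMO2022}, among others. Their rates reflect
noise in observed actions, the distribution of signals, or the design of a
rating system. Ours reflects price adjustment and discounting, and its
exponent does not involve signal accuracy. Long calm periods ended by sudden
revelation appear in \citet{CaplinLeahy1994} and \citet{Lee1998}, where
information withheld because of adjustment costs is released at once. Here a
revealing sale discloses only the current buyer's signal.

Several ingredients are familiar. The captive case uses the division of
buyers in \citet{Varian1980}, and prices near reservation values recall
\citet{Diamond1971}. Repricing follows \citet{Calvo1983}. The contrast
between discounted and undiscounted first-passage probabilities is standard
in ruin theory \citep{GerberShiu1998}. Our existence argument adapts
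\citet{Harris1985} and \citet{APS1990}, with ties resolved endogenously as
in \citet{SimonZame1990}. We know of no earlier result of the form
\eqref{eq:main}.

The results give orders of magnitude and use the common reservation value of
uninformed buyers. They apply to the numerical economy of \citet{LA} when
prices are subject to floors. With unrestricted prices, we verify that an
orderly equilibrium exists in that economy when the ordinary comparison cost
is $0.6$, but not at its original value of $0.3$.

Section~\ref{sec:model} describes the market, and
Section~\ref{sec:existence} establishes existence.
Section~\ref{sec:pricing} derives equilibrium prices.
Section~\ref{sec:duration} contains the duration result, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Environment}\label{sec:model}

\subsection{Quality and consumers}

Firms $A$ and $B$ produce at zero cost. A fixed state $\theta\in\{A,B\}$,
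unknown to everyone, identifies the better product. That product is worth
$v_H$ and the other is worth $v_L$, with $0<v_L<v_H$ and $\Delta=v_H-v_L$.
At public belief $\mu=\Pp(\theta=A)$, expected values are
$R_A(\mu)=v_L+\Delta\mu$ and $R_B(\mu)=v_H-\Delta\mu$. We call
\[
 x_i=R_i(\mu)-p_i
\]
the \emph{surplus} offered by firm $i$ at price $p_i$, and write $j$ for
its rival.

Consumers arrive at Poisson rate $\lambda>0$ and decide once. Each has a
default firm, equally likely to be $A$ or $B$. She may buy from it, exit
with payoff zero, or pay $C\ge0$ to compare. Comparison gives access to the
other firm and a binary signal that favors the better product with
probability $q\in(1/2,1)$. She may then buy either product or exit, paying a
further $K\ge0$ if she buys from the firm that is not her default. Put
$a=2q-1$.

A consumer is \emph{cheap} with probability $\varepsilon>0$ and
\emph{ordinary} otherwise. Each class has its own law of $(C,K)$. Defaults
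are independent of class and costs. Types are independent across consumers
and of $\theta$, and signals are conditionally independent of each other and
of types. The public sees arrival times, resets, prices, and each outcome: a
sale by $A$, a sale by $B$, or no purchase. Defaults are hidden unless we
say otherwise. With \emph{observed defaults}, the buyer's default is
published along with her choice.

\subsection{Prices and equilibrium}

Each firm can reset its price at the times of its own independent Poisson
clock of rate $\alpha>0$. Firm $i$ chooses from
$\PP_i=[\underline p_i,\overline p]$ if $d=0$, and from
$\PP_i=[\underline p_i,\overline p]\cap d\mathbb Z$, assumed nonempty, if
$d>0$. Here $\underline p_i\ge0$ and $\overline p>v_H$. Prices are
\emph{unrestricted} if $\underline p_A=\underline p_B=0$. Let $u_i(t)$ be
expected revenue from an arrival at $t$, given the public history. The firm
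maximizes
\[
 V_i=\rho\,\E\int_0^\infty e^{-\rho t}u_i(t)\,dt,\qquad\rho>0.
\]

In an \emph{equilibrium}, consumers choose optimally, beliefs follow Bayes'
rule, and each firm's strategy is optimal after every public history,
including those following price deviations. Stationary Markov equilibria are
a special case. Consumers' ties may be resolved by any rule that depends on
the public history up to the latest arrival or reset, subject to one
convention: non-comparing consumers with the same default all act alike.
This includes the tie rules of \citet{LA}. A firm is \emph{active} if its
non-comparing default consumers buy, and \emph{priced out} otherwise. It is
thus active when $x_i>0$ and priced out when $x_i<0$.

\subsection{Rare inspection}

Fix a compact interval $I\subset(0,1)$ with the prior $\mu_0$ in its
interior. The following assumption distinguishes the two classes of buyers.

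\begin{assumption}\label{ass:types}
There are $c_0>0$ and floors $f_i\in[\underline p_i,\min_I R_i)$ such that,
for every $\mu\in I$:
\begin{enumerate}[label=(\alph*)]
\item every cheap type has $C+K\le a\Delta\mu(1-\mu)-c_0$;
\item if $p_A\ge f_A$ and $p_B\ge f_B$, every ordinary type's gross gain
from comparing is at most $C-c_0$.
\end{enumerate}
\end{assumption}

Part (a) makes cheap consumers compare and follow their signals when prices
are near reservation values. Part (b) says that ordinary consumers need a
substantial price cut before they compare. Initial prices are feasible and
at least equal to the floors. The cost laws may vary with $\varepsilon$,
provided that the constants in our assumptions do not. Throughout,
\[
 h=\varepsilon+d.
\]

\section{Equilibria without price wars}\label{sec:existence}

\subsection{Existence}

Fix an open interval $U\supset I$. An equilibrium is \emph{orderly} if a
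resetting firm $i$ chooses $p_i\ge f_i$ whenever $\mu\in U$ and
$p_j\ge f_j$. This is a property of equilibrium behavior and removes no
deviation. It holds automatically if $f_i=\underline p_i$ for both firms.
When deeper cuts are feasible, we use a static condition under which they
are unattractive.

\begin{assumption}\label{ass:poach}
There are $\bar x>\Delta|I|$ and $c_0>0$ such that, at all beliefs and
prices:
\begin{enumerate}[label=(\alph*)]
\item if $x_A,x_B\le\bar x$, every ordinary type's gross gain from comparing
is at most $C-c_0$;
\item under any optimal consumer choices, firm $i$'s expected revenue from
an ordinary arrival is at most $R_i(\mu)/2-c_0\max\{x_i,0\}$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:existence}
Fix any $\lambda,\alpha,\rho>0$.
\begin{enumerate}[label=(\roman*)]
\item An equilibrium exists for every $\varepsilon$ and $d$. If
Assumption~\ref{ass:types} holds with $f_i=\underline p_i$, every
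equilibrium is orderly.
\item Suppose prices are unrestricted and Assumption~\ref{ass:poach} holds.
There are floors satisfying Assumption~\ref{ass:types}(b), and an interval
$U$, for which an orderly equilibrium exists whenever $h$ is sufficiently
small.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:existence} gives the proof. Assumption~\ref{ass:poach}
serves only to establish existence. The later propositions do not use it.

\subsection{Three markets}\label{sec:examples}

In the first market, ordinary consumers have a common cost $C>v_H$, and
cheap consumers have $C=K=0$. Assumption~\ref{ass:types} then holds with
zero floors on every compact $I\subset(0,1)$. Our results cover all
equilibria with unrestricted prices. Taking $I=[0.01,0.99]$, for example,
they give the time needed to become 99 percent confident about quality.

The second market is the rare-inspection economy of \citet{LA}. It has
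$(v_H,v_L)=(1.5,0.5)$, $q=3/4$, and $I=[0.411,0.419]$. Switching costs are
exponential with mean $0.14$. Cheap consumers are drawn at random from those
with $K<0.1$ and have $C=0.01$, while all others have $C=0.3$.
Assumption~\ref{ass:types} holds with floors $(0.80,0.99)$. Our results
cover any orderly equilibrium of this economy, and every equilibrium if the
floors are imposed.

The third market is the same except that ordinary consumers have $C=0.6$. A
deep cut still induces some of them to compare and switch, but
Assumption~\ref{ass:poach} holds. For small $h$, an orderly equilibrium
therefore exists with unrestricted prices, whatever the repricing rate.
Appendix~\ref{app:examples} checks the last two examples by hand.

\section{A precautionary price}\label{sec:pricing}

\subsection{What an outdated price reveals}

Suppose both surpluses are near zero and $\mu$ is near $I$. Ordinary
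consumers buy their default if it is active and otherwise exit. Cheap
consumers buy the product favored by their signal, even from a firm that is
priced out. Table~\ref{tab:law} gives the resulting changes in the log odds
$L=\log(\mu/(1-\mu))$, where
\[
 \ell=\log\frac{1+a\varepsilon}{1-a\varepsilon}
     =2a\varepsilon+O(\varepsilon^3).
\]
A sale by an active firm moves the belief by one small step. A sale by a
priced-out firm discloses an entire signal.

\begin{table}[tb]
\centering\small
\caption{Purchases near reservation prices, with hidden defaults}
\label{tab:law}
\begin{tabular}{@{}lccc@{}}
\toprule
Outcome & Probability in state $A$ & Probability in state $B$
 & Change in $L$\\\midrule
Sale by active $A$ & $(1+a\varepsilon)/2$ & $(1-a\varepsilon)/2$ & $\ell$\\
Sale by active $B$ & $(1-a\varepsilon)/2$ & $(1+a\varepsilon)/2$ & $-\ell$\\
Sale by priced-out $A$ & $\varepsilon q$ & $\varepsilon(1-q)$
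 & $\log\frac q{1-q}$\\
Sale by priced-out $B$ & $\varepsilon(1-q)$ & $\varepsilon q$
 & $-\log\frac q{1-q}$\\
No purchase & \multicolumn{2}{c}{equal in the two states} & $0$\\
\bottomrule
\end{tabular}
\end{table}

It is convenient to measure prices in steps. Put $Y_A=L/\ell$ and
$Y_B=-L/\ell$. For $p\in(v_L,v_H)$, let $y_i(p)$ be the value of $Y_i$ at
which $R_i=p$. The \emph{buffer} of price $p$ is
\[
 k=Y_i-y_i(p).
\]
It counts the net unfavorable steps that the price can absorb before
uninformed buyers reject it.

\subsection{The equilibrium buffer}

Let $\kappa(s)=\arcosh(1+s/\lambda)$, and define
\begin{equation}\label{eq:kappa}
 \kappa_0=\kappa(\alpha),\qquad \kappa_1=\kappa(\alpha+\rho),\qquad
 \gamma=\frac{\kappa_0}{\kappa_1},\qquad
 k_h=\frac{\log(1/h)}{\kappa_1}.
\end{equation}

\begin{proposition}\label{prop:pricing}
Maintain Assumption~\ref{ass:types} and hidden defaults. There are
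$\eta,M_0>0$ such that, for sufficiently small $h$ and in every orderly
equilibrium, a firm resetting at $\mu\in I$ with $|x_j|\le\eta$ almost
surely chooses a buffer satisfying
\[
 k_h-M_0\le k\le k_h+M_0h/\varepsilon.
\]
In particular, with continuous prices,
\[
 p_i=R_i(\mu)-\frac{2a\Delta\mu(1-\mu)}{\kappa(\alpha+\rho)}\,
 \varepsilon\log\frac1\varepsilon+O(\varepsilon).
\]
\end{proposition}

The intuition is an insurance calculation. With buffer $k$, the firm is
priced out for a discounted fraction of its price spell of order
$e^{-\kappa_1k}$. Additional protection costs one step of price, which is of
order $\varepsilon$, or one tick if that is larger. The firm stops buying
protection when $e^{-\kappa_1k}$ is of order $h$.

In the game, a firm must also consider how its rival will respond, and an
error of order $\varepsilon\log(1/\varepsilon)$ in continuation values could
change the leading term of the buffer. Appendix~\ref{app:pricing} therefore
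proceeds in two rounds. A rough bound first shows that both firms keep
logarithmic buffers. This limits the rival's influence on the belief enough
to determine the relevant continuation values within $O(h)$, after
deviations as well as on the equilibrium path.

\section{The equilibrium duration of inertia}\label{sec:duration}

\subsection{Exit times}

Let $\tau_H$ and $\tau_O$ be the first times at which the public belief
leaves $I$ in the games with hidden and observed defaults. Firms optimize in
each game, and prices change many times before exit.

\begin{proposition}\label{prop:duration}
Maintain Assumption~\ref{ass:types} and fix any $\lambda,\alpha,\rho>0$.
There is $h_0>0$ such that, whenever $\varepsilon+d\le h_0$, every orderly
equilibrium of the respective game satisfies
\[
 \E\tau_H=\Theta\!\left(\frac{(\varepsilon+d)^{1-\gamma}}{\varepsilon^2}
 \right),\qquad
 \E\tau_O=\Theta\!\left(\frac1\varepsilon\right).
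\]
The constants do not depend on $\varepsilon$, $d$, the initial prices above
the floors, or the equilibrium. In particular,
$\E\tau_H=\Theta(\varepsilon^{-1-\gamma})$ when prices are continuous or
$d=O(\varepsilon)$.
\end{proposition}

The exponent arises because firms discount the future whereas evidence
accumulates in calendar time. A large buffer is exhausted only late in an
unusually long price spell, and the firm gives little weight to such dates.
With continuous prices it accepts a discounted exposure of
$e^{-\kappa_1k_h}=\varepsilon$. The undiscounted exposure is much larger,
namely $e^{-\kappa_0k_h}=\varepsilon^\gamma$. During this fraction of time,
revealing sales arrive at a rate of order $\varepsilon$. Their overall rate
$\varepsilon^{1+\gamma}$ dominates the rate $\varepsilon^2$ at which small
steps add variance.

When $d$ is much larger than $\varepsilon$, the firm accepts a discounted
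exposure of order $d$ before it moves down a tick. It is within a few steps
of that margin for a fraction $\varepsilon/d$ of the time. Revealing sales
then arrive at a rate of order
$\varepsilon\cdot(\varepsilon/d)\cdot d^\gamma$. A fixed fine menu thus
restores the exponent two of \citet{LA}, with a duration that shrinks like
$d^{1-\gamma}$ as the menu is refined. Appendix~\ref{app:duration} proves
both cases.

\subsection{Repricing and patience}

The function $\kappa$ is positive, increasing, and strictly concave, so
$\log\kappa$ is strictly concave. Hence $\gamma$ strictly increases with
$\alpha$ and strictly decreases with $\rho$. It tends to zero as
$\alpha\downarrow0$ and to one as $\alpha\to\infty$.
Table~\ref{tab:gamma} gives some values.

\begin{table}[tb]
\centering\small
\caption{The exit-time exponent with continuous prices, at $\lambda=1$ and
$\rho=0.25$}\label{tab:gamma}
\begin{tabular}{@{}lccccc@{}}
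\toprule
Repricing rate $\alpha$ & $0.001$ & $0.01$ & $0.1$ & $1$ & $10$\\\midrule
Exponent $1+\gamma$ & $1.06$ & $1.20$ & $1.54$ & $1.91$ & $1.99$\\
\bottomrule
\end{tabular}
\end{table}

Consider two markets with continuous prices that differ only in their
repricing rates. As $\varepsilon\downarrow0$, expected exit time in the
stickier market becomes a vanishing fraction of that in the other, whichever
orderly equilibria are played. With very slow repricing, the exponent is
close to the one obtained by publishing defaults. Outdated prices then do
much of the work of disclosure, because they remove the uninformed purchases
that conceal informed ones.

\subsection{A few revealing sales}

The same argument identifies where the information comes from.

\begin{proposition}\label{prop:sales}
Under the conditions of Proposition~\ref{prop:duration}, with hidden
defaults, the following statements hold up to and including exit.
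\begin{enumerate}[label=(\roman*)]
\item The expected time during which some firm is priced out is a fraction
$\Theta(\varepsilon h^{\gamma-1})$ of $\E\tau_H$.
\item The expected number of sales by priced-out firms is $\Theta(1)$.
\item The expected sum of squared belief changes at all other arrivals is
$O(h^{1-\gamma})$.
\end{enumerate}
\end{proposition}

The expected sum of all squared belief changes equals the variance of the
belief at exit, which is bounded away from zero. As $h\downarrow0$, a
bounded expected number of sales therefore accounts for almost all of it.
These sales occur in episodes that take up a vanishing share of time.

\subsection{The scope of the duration result}

The constants and the threshold $h_0$ depend on $\alpha$, $\rho$, and the
other primitives. The comparison of repricing rates is therefore asymptotic.
It does not rank exit times at a given $\varepsilon$, and it does not extend
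to $\alpha=0$. When prices change often relative to the discount horizon,
$\gamma$ is near one and the gain in the exponent is small.

The argument uses the fact that a firm's uninformed customers all leave at
the same price. We do not treat dispersed valuations, under which some of
them could remain and conceal informed purchases. We also make no claim
about equilibria with price wars, or about complete learning at a fixed
$\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

When few consumers compare, a firm that cannot reprice at will must decide
how much protection to buy against a drift in opinion. Discounting leads it
to accept rare episodes in which only informed consumers will pay its price.
In equilibria without price wars and with fine price menus, these episodes
determine how long inertia lasts. With continuous prices its duration lies
strictly between the hidden-default and observed-default orders found at
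fixed prices, at a point set by the repricing and discount rates.

Two questions remain. One is whether an orderly equilibrium exists with
unrestricted prices when a cut raises current revenue, as it does at the
original comparison cost of \citet{LA}. The other is how much dispersion in
valuations the faster rate can withstand.

\appendix
\numberwithin{equation}{section}

\section{Consumer choice and belief movements}\label{app:consumer}

In the appendices, $c$ and $M$ denote positive constants that may change
from line to line. They may depend on the primitives, $\mu_0$, $I$, $U$, and
the constants in the assumptions. They do not depend on $\varepsilon$, $d$,
the history, or the equilibrium. The same convention applies to $O(\cdot)$
and to $\asymp$, which means equality up to such factors. We always take $h$
sufficiently small, and put $\Lambda=\lambda+2\alpha$. An \emph{event} of
the game is an arrival or a reset.

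\subsection{Regular states}

A signal of probability $\pi$ moves a consumer's belief by
$a\mu(1-\mu)/\pi$. When $x_A=x_B=0$, the favored product therefore yields at
least $a\Delta\mu(1-\mu)-K$, and the other yields at most
$-a\Delta\mu(1-\mu)$. Under Assumption~\ref{ass:types}(a), a cheap consumer
strictly prefers to compare and buy the favored product, with uniform slack.
Consumers' values are Lipschitz in beliefs and prices, uniformly over types.
We can thus fix $r>0$ so that $J=\{\mu:\dist(\mu,I)\le6r\}$ lies in
$U\cap(0,1)$ and, for $\mu\in J$:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item ordinary consumers do not compare if both prices are at least their
floors;
\item if $|x_i|\le6\Delta r$, then $p_i>f_i$ and $p_i$ lies in a fixed
compact interval $P\subset(v_L,v_H)$;
\item if $|x_A|,|x_B|\le6\Delta r$, all cheap consumers compare and buy the
favored product.
\end{enumerate}
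We call the states in (P3) \emph{regular}. Table~\ref{tab:law} applies to
them. For prices in $P$ and a given belief, the price is a decreasing
function of the buffer, with slope of absolute value $\asymp\varepsilon$.

Now consider any state at which ordinary consumers do not compare, under
either observation regime. An observation that ordinary consumers generate
has both likelihoods in $[(1-\varepsilon)w,(1-\varepsilon)w+\varepsilon]$
for some $w\in\{1/2,1\}$. It moves $L$ by at most $3\varepsilon$, and hence
$\mu$ by at most $\varepsilon$. The remaining observations have total
probability at most $\varepsilon$. No observation moves $L$ by more than a
signal does. Writing primes for values after one arrival, we obtain
\begin{equation}\label{eq:increments}
 \E|L'-L|\le M\varepsilon,\qquad \E(\mu'-\mu)^2\le2\varepsilon.
\end{equation}

\subsection{An exogenous cutoff}

Measure time from a given reset, and let $N_t$ count subsequent arrivals.
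Let $\zeta$ be the time of the first arrival who either is cheap or has
index greater than $r/(2\varepsilon)$. This time is independent of the reset
clocks and unaffected by strategies. By Markov's inequality,
\begin{equation}\label{eq:zeta}
 \Pp(\zeta\le t)\le M\varepsilon t.
\end{equation}
Bounded flows after $\zeta$ therefore contribute $O(\varepsilon)$ to any
integral discounted at rate $\rho$, $\alpha$, or $\alpha+\rho$. Players do
not observe $\zeta$. We use it only to split expectations.

Suppose that the reset has $\dist(\mu,I)\le5r$ and that both prices stay at
or above their floors until $\zeta$. Induction over arrivals, using (P1),
gives for $s\le t<\zeta$
\begin{equation}\label{eq:before}
 |\mu_t-\mu_s|\le\varepsilon(N_t-N_s)\le r/2,\qquad
 u_i(t)=\tfrac12p_i(t)\1\{i\text{ active at }t\}+O(\varepsilon).
\end{equation}
In an orderly equilibrium, the condition on prices holds whenever the rival
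starts at or above its floor and firm $i$ does not go below its own.

\subsection{The examples}\label{app:examples}

Consider a consumer with default $j$. Let $z$ be the change in the expected
value of product $i$ caused by her signal. It has mean zero, and the value
of her default changes by $-z$. Her gross gain from comparing is
\[
 \E\max\{x_j-z,\,x_i-K+z,\,0\}-\max\{x_j,0\}\le\Psi(x_i-K),
\]
where $\Psi(y)=\E\max\{-z,y+z,0\}$ is nondecreasing.

In the second market of Section~\ref{sec:examples}, we have
$a\Delta\mu(1-\mu)>0.121$ on $I$, while cheap types have $C+K<0.11$. This
gives Assumption~\ref{ass:types}(a). Since $|z|>0.12$, for
$0\le y\le0.24$ we have $\Psi(y)=\mu(1-\mu)+\pi_iy$, where $\pi_i$ is the
probability of a signal favoring $i$. On $I$ and above the floors,
\[
 \mu(1-\mu)\le0.2435,\quad \pi_A\le0.4595,\quad x_A\le0.119,\quad
 \pi_B\le0.5445,\quad x_B\le0.099.
\]
Both gains are below $0.299$, which gives part (b).

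In the third market, $|z|\le2-\sqrt3<0.27$ at every belief, so $\Psi(y)=y$
for $y\ge0.54$. Assumption~\ref{ass:poach}(a) holds with $\bar x=0.59$ and
$c_0=0.01$. Moreover, an ordinary consumer with default $j$ compares only if
$K\le x_i-0.6$.

If $x_i<0$, firm $i$ sells to ordinary consumers only within its default
half. Each buyer pays at most her conditional expected value, so revenue is
at most $R_i/2$. If $x_i\ge0$, let $H$ be the exponential distribution
function with mean $0.14$. Removing cheap consumers from the lower tail only
lowers the distribution function of $K$. Revenue is thus at most
\[
 \tfrac12(R_i-x_i)\{1+H(x_i-0.6)\}
 \le\tfrac12R_i-\tfrac12x_i+\tfrac12(1.5-x_i)H(x_i-0.6).
\]
The product $(1.5-x)H(x-0.6)$ is zero for $x\le0.6$. It is at most
$0.9\times0.52$ on $[0.6,0.7]$, at most $0.8\times0.761$ on $[0.7,0.8]$, and
at most $0.7$ beyond. In each range it is at most $7x/8$. Revenue is
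therefore at most $R_i/2-x_i/16$, which gives
Assumption~\ref{ass:poach}(b).

\section{Reset incentives}\label{app:pricing}

Fix an orderly equilibrium. The lemmas apply after any public history, on or
off the equilibrium path. Statements about a chosen price hold almost surely
under the firm's randomization, since almost every chosen price attains the
equilibrium value. Time zero is the reset under consideration, $\mu$ is the
belief at that reset, and $S$ is the same firm's next reset time. Defaults
are hidden except in Lemma~\ref{lem:rough}(i).

\subsection{A first bound on prices}

\begin{lemma}\label{lem:rough}
Suppose firm $i$ resets with $\dist(\mu,I)\le5r$ and $p_j\ge f_j$.
\begin{enumerate}[label=(\roman*)]
\item Under either observation regime, it is active after the reset and
$0\le x_i\le M\sqrt h\le\Delta r/2$.
\item With hidden defaults, its buffer is at least
$\underline k=\lfloor c_1\log(1/h)\rfloor$, for a constant $c_1>0$.
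\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_t=R_i(\mu_t)-p_i(t)\1\{i\text{ active at }t\}$, which is
nonnegative. By \eqref{eq:zeta} and \eqref{eq:before}, any strategy that
respects the floor until $\zeta$ has value
\begin{equation}\label{eq:shortfall}
 \tfrac12R_i(\mu)-\tfrac\rho2\,\E\int_0^\zeta e^{-\rho t}\xi_t\,dt
 +O(\varepsilon).
\end{equation}
The firm can post forever a feasible price whose initial surplus lies in
$[\sqrt h,2\sqrt h]$. For $t<\zeta$, it then has
\[
 \xi_t\le2\sqrt h+\Delta\varepsilon N_t
       +v_H\1\{\Delta\varepsilon N_t\ge\sqrt h\}.
\]
The right side has mean at most $M\sqrt h(1+t)$. Hence, conditional on the
price chosen in equilibrium,
\begin{equation}\label{eq:rough}
 \E\int_0^\zeta e^{-\rho t}\xi_t\,dt\le M\sqrt h.
\end{equation}
Until the next event, $\xi_t$ is constant and $t<\zeta$. Thus
$\xi_0\le M\sqrt h$. A priced-out firm has $\xi_0\ge v_L$, so (i) follows.

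For (ii), we may assume $k\le\log(1/h)$. Put $n=\lfloor k\rfloor+1$, which
is less than $r/(2\varepsilon)$. Suppose the next events are a reset by $j$
and then $n$ ordinary arrivals with default $j$. By (i), firm $j$ is active
after its reset. Each of these consumers buys from it and lowers $Y_i$ by
one. Firm $i$ is then priced out until the following event. This sequence
contributes at least $c^{\,n+1}$ to the left side of \eqref{eq:rough}, for
some $c\in(0,1)$. The bound on $k$ follows.
\end{proof}

Say that a reset by $i$ has \emph{rank} $n\in\{1,2,3,4\}$ if
\[
 \dist(\mu,I)\le nr\qquad\text{and}\qquad |x_j|\le n\Delta r.
\]
Suppose that, from a rank-$n$ reset until $\zeta$, firm $i$ always resets to
a surplus in $[0,\Delta r/2]$. Its equilibrium strategy does so. By
\eqref{eq:before} and Lemma~\ref{lem:rough}, the state then stays regular
until $\zeta$, and the lemma applies to all the rival's resets before that
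time. If $n\le3$, firm $i$'s later resets before $\zeta$ have rank $n+1$.

\subsection{The risk of being priced out}

Put $s_0=0$ and $s_1=\rho$. For $\nu\in\{0,1\}$, define the exposure of the
current price by
\[
 Q_\nu=(\alpha+s_\nu)\,\E\int_0^Se^{-s_\nu t}
        \1\{i\text{ priced out at }t\}\,dt.
\]

\begin{lemma}\label{lem:exposure}
At a rank-4 reset, let firm $i$ post any feasible price with surplus in
$[0,\Delta r/2]$ and buffer $k$. Let the rival follow its equilibrium
strategy. Then $Q_\nu\le e^{-\kappa_\nu k}+M\varepsilon$. If $k\le2k_h$,
also $Q_\nu\ge ce^{-\kappa_\nu k}-M\varepsilon$.
\end{lemma}

\begin{proof}
Let $Z_t$ be the number of arrivals with default $i$ minus the number with
default $j$. It is a simple symmetric random walk with jump rate $\lambda$,
independent of the clocks. Let $T_n$ be its hitting time of $-n$. Since
$\lambda(\cosh\kappa_\nu-1)=\alpha+s_\nu$, the process
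$\exp\{-\kappa_\nu Z_t-(\alpha+s_\nu)t\}$ is a martingale, bounded until
$T_n$. Hence
\begin{equation}\label{eq:laplace}
 \E[e^{-s_\nu T_n};\,T_n<S]=\E e^{-(\alpha+s_\nu)T_n}=e^{-\kappa_\nu n}.
\end{equation}
Dates after $\zeta$ affect each bound by $O(\varepsilon)$. Before
$S\wedge\zeta$, Table~\ref{tab:law} shows that $Y_i$ moves with $Z$ when the
arriving consumer's default is active, and stays put otherwise.

For the upper bound, note that only downward moves can be suppressed while
$i$ is active. Up to the first time it is priced out, its buffer is
therefore at least $k+Z_t$. Being priced out requires a nonpositive buffer,
and so cannot occur before $T_{\lceil k\rceil}$. The bound follows from
\eqref{eq:laplace} and the memoryless property of $S$.

For the lower bound, put $n=\lfloor k\rfloor+1$. Consider the paths on which
the first event is a reset by $j$, and $Z$ then reaches $-n$ before $S$
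without first rising $\underline k$ above its running minimum. Each reset by
$j$ before $S\wedge\zeta$ gives it a buffer of at least $\underline k$.
While $j$ is active, increments of $Y_i$ are at most those of $Z$. By
induction over events, $j$ keeps a positive buffer up to $T_n$, provided
$T_n<\zeta$. Firm $i$'s buffer at $T_n$ is then at most $k-n<0$, and it is
priced out at least until the next event.

It remains to weigh these paths. If the excluded rise occurs, then for some
$b\in\{0,\ldots,n-1\}$ the walk hits $-b$, then $-b+\underline k$, and only
then $-n$. By the strong Markov property and \eqref{eq:laplace}, each $b$
contributes at most $e^{-\kappa_\nu(n+2\underline k)}$ to
$\E e^{-(\alpha+s_\nu)T_n}$. The other paths contribute at least
\[
 e^{-\kappa_\nu n}\bigl(1-ne^{-2\kappa_\nu\underline k}\bigr)
 \ge\tfrac12e^{-\kappa_\nu n},
\]
because $n\le2k_h+1$ and $\underline k\asymp\log(1/h)$. The rival's initial
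reset and the final waiting time each contribute a constant factor.
\end{proof}

\subsection{Values and buffers}

Let $\hat p(\mu)$ be the price, not necessarily on the menu, at which firm
$i$ has buffer $k_h$. Its surplus is $O(\varepsilon k_h)$, which tends to
zero with $h$. The function $\hat p$ is Lipschitz on $J$, uniformly in $h$.
Put $\beta=\E e^{-\rho S}=\alpha/(\alpha+\rho)$.

\begin{lemma}\label{lem:value}
At a rank-3 reset, the firm's equilibrium value is $\hat p(\mu)/2+O(h)$. At
a rank-2 reset, its buffer satisfies $-M_0\le k-k_h\le M_0h/\varepsilon$ for
a constant $M_0$.
\end{lemma}

\begin{proof}
For a price $p$ as in Lemma~\ref{lem:exposure}, normalized revenue over its
spell is
\begin{equation}\label{eq:spell}
 W=(\alpha+\rho)\,\E\int_0^Se^{-\rho t}u_i(t)\,dt
  =\tfrac12p(1-Q_1)+O(\varepsilon).
\end{equation}
Write $z=k-k_h$. Since $e^{-\kappa_1k_h}=h$ and $p\ge v_L$,
Lemma~\ref{lem:exposure} gives
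\begin{equation}\label{eq:tradeoff}
 2W-\hat p(\mu)\le
 \begin{cases}
 M\varepsilon-c\varepsilon z,&z\ge0,\\
 M\varepsilon(1+|z|)-che^{\kappa_1|z|},&z<0.
 \end{cases}
\end{equation}
As $\varepsilon\le h$, it follows that $W\le\hat p(\mu)/2+Mh$. Conversely,
the highest feasible price not exceeding $\hat p(\mu)$ is at least
$\hat p(\mu)-d$ and has $Q_1\le Mh$. It yields $W\ge\hat p(\mu)/2-Mh$.

Start from a rank-3 reset. Let $0=S_0<S_1<\cdots$ be the firm's reset times,
and let $W_n$ be the spell revenue conditional on the public history at
$S_n$. Under any strategy,
\[
 V_i=(1-\beta)\sum_{n\ge0}\E[e^{-\rho S_n}W_n],\qquad
 (1-\beta)\sum_{n\ge0}\E e^{-\rho S_n}=1.
\]
Consider the equilibrium strategy and the strategy of always rounding
$\hat p$ down. Under both, resets before $\zeta$ have rank 4, and
$\hat p(\mu_{S_n})=\hat p(\mu)+O(\varepsilon N_{S_n})$ at those resets. By
independence of the clock,
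\[
 \sum_{n\ge1}\E\bigl[e^{-\rho S_n}
   (\varepsilon N_{S_n}+\1\{\zeta\le S_n\})\bigr]
 =\alpha\int_0^\infty e^{-\rho t}
   \{\varepsilon\lambda t+\Pp(\zeta\le t)\}\,dt=O(\varepsilon).
\]
The equilibrium strategy thus earns at most $\hat p(\mu)/2+Mh$, and the
rounding strategy earns at least $\hat p(\mu)/2-Mh$. This proves the first
claim.

At a rank-2 reset, write $V_i=(1-\beta)W+\E[e^{-\rho S}V_i']$ conditional on
the chosen price, where $V_i'$ is the value at the next own reset. That
reset has rank 3 if $S<\zeta$. Applying the first claim to $V_i$ and $V_i'$
gives $W\ge\hat p(\mu)/2-Mh$. The first line of \eqref{eq:tradeoff} now
bounds $z$ above by $M_0h/\varepsilon$. The second bounds it below by
$-M_0$.
\end{proof}

The buffer bounds in Proposition~\ref{prop:pricing} follow with
$\eta=\Delta r$. For the price formula, expand $R_i$ in log odds to obtain
$x_i=\Delta\mu(1-\mu)\ell k+O(\ell^2k^2)$. When $d=0$ we have $k=k_h+O(1)$,
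and the remainder is $O(\varepsilon)$.

\subsection{Menus with a tick larger than a step}

When $d/\varepsilon$ is large, Lemma~\ref{lem:value} leaves open the
possibility that a firm always stays a full tick away from any risk. The
next lemma excludes it.

\begin{lemma}\label{lem:menu}
There are an integer $m\ge1$ and a constant $D\ge1$ with the following
property. Suppose $d\ge D\varepsilon$. If, at a rank-1 reset, a menu price
$p^*$ has a buffer within one of $k_h+2m$, then the firm chooses $p^*$.
\end{lemma}

\begin{proof}
Let $S'$ be the firm's first reset after the $m$th arrival, and put
$b_m=\E e^{-\rho S'}\le(\lambda/(\lambda+\rho))^m$. Own resets before
$S'\wedge\zeta$ have rank 2 and follow at most $m-1$ arrivals. At each of
them, $p^*$ has a buffer in $[k_h+m,k_h+3m]$. A higher menu price with
nonnegative surplus has a buffer of at most $k_h+3m-cD$. If $D$ is large
given $m$, Lemmas~\ref{lem:rough} and~\ref{lem:value} rule out every price
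above $p^*$ at all these resets.

Put $\overline V=\{(1-b_m)p^*+b_m\hat p(\mu)\}/2$. If $S'<\zeta$, the value
at $S'$ is $\hat p(\mu)/2+O(h+\varepsilon N_{S'})$ by
Lemma~\ref{lem:value}. Since $N_t$ is increasing,
\[
 \E[e^{-\rho S'}N_{S'}]\le\rho\int_0^\infty e^{-\rho t}\lambda t\,dt
 =\lambda/\rho.
\]
If the current equilibrium price were at most $p^*-d$, \eqref{eq:before}
would therefore bound its value above by
\[
 \overline V-(1-\beta)d/2+Mb_mh+M\varepsilon.
\]
The firm could instead post $p^*$ until $S'$ and then return to equilibrium
play. By Lemma~\ref{lem:exposure} and \eqref{eq:spell}, this earns at least
\[
 \overline V-Mhe^{-\kappa_1m}-Mb_mh-M\varepsilon.
\]
Here $M$ does not depend on $m$ or $D$, and $h\le2d$. Choosing first $m$ and
then $D$ large makes the second expression exceed the first, a
contradiction.
\end{proof}

\section{Exit times}\label{app:duration}

Let $\tau$ be the exit time in the regime under consideration. Fix a finite
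horizon $T$ and put $\bar t=\E[\tau\wedge T]$. All constants below are
independent of $T$. Before $\tau$, prices respect the floors, so
\eqref{eq:increments} and Lemma~\ref{lem:rough}(i) apply throughout.

\subsection{Time away from reservation prices}

Call a state before exit \emph{settled} if $|x_A|,|x_B|\le\Delta r$. Settled
states are regular, and a reset from a settled state has rank 1. Let $F$ be
the expected time before $\tau\wedge T$ spent in other states.

After a reset by $i$, Lemma~\ref{lem:rough}(i) and \eqref{eq:before} give
$|x_i|\le\Delta r$ until $S\wedge\zeta$. The rest of the spell has expected
length $\E(S-\zeta)_+\le M\varepsilon$. Each firm has $\alpha\bar t$
expected resets before $\tau\wedge T$, and waits $1/\alpha$ on average for
the first. Thus, under either regime,
\begin{equation}\label{eq:F}
 F\le M+M\varepsilon\bar t.
\end{equation}

\subsection{Time spent priced out}

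Take hidden defaults. Let $X_i$ be the expected time before $\tau\wedge T$
during which $i$ is priced out, and put $X=X_A+X_B$. Define
$\sigma=\varepsilon h^{\gamma-1}$. Since
$\varepsilon/\sigma=h^{1-\gamma}\to0$, terms of order $\varepsilon\bar t$
are negligible relative to $\sigma\bar t$.

\begin{lemma}\label{lem:time}
$c\sigma\bar t-Mh/\varepsilon\le X\le M\sigma\bar t+Mh/\varepsilon$.
\end{lemma}

\begin{proof}
A spell contains expected priced-out time $Q_0/\alpha$. The initial spell
and the part of the last spell after $\tau\wedge T$ each have expected
length $1/\alpha$. The expected number of resets by $i$ that do not have
rank 1 is at most $\alpha F$. Hence
\begin{equation}\label{eq:sum}
 X_i=\frac1\alpha\,\E\sum Q_0+O(1+F),
\end{equation}
where the sum runs over its rank-1 resets before $\tau\wedge T$. We may
enlarge the constant $D$ of Lemma~\ref{lem:menu} as needed.

\emph{Case 1: $d<D\varepsilon$.} Here $h\asymp\varepsilon$. At every rank-1
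reset, Lemma~\ref{lem:value} gives $k=k_h+O(1)$. Since
$e^{-\kappa_0k_h}=h^\gamma$, Lemma~\ref{lem:exposure} gives
$Q_0\asymp h^\gamma\asymp\sigma$. The expected number of terms in
\eqref{eq:sum} lies between $\alpha(\bar t-F)$ and $\alpha\bar t$. The claim
follows from \eqref{eq:F}.

\emph{Case 2: $d\ge D\varepsilon$.} Put $G=d/\varepsilon$, so that
$h^\gamma/G\asymp\sigma$. Fix a firm $i$ and list the points $y_i(p)+k_h$
for $p\in P\cap d\mathbb Z$. Consecutive points are $\asymp G$ apart, and at
least two apart if $D$ is large. Extend the list in both directions with
spacing $G$ to obtain an increasing sequence $(a_n)_{n\in\mathbb Z}$. For a
point corresponding to a price, $Y_i-a_n$ is that price's buffer minus
$k_h$. Define
\[
 \psi(y)=\sum_n(1-|y-a_n|)_+\in[0,1],\qquad
 \Omega(z)=\E\int_0^{\tau\wedge T}\psi(Y_i(t)-z)\,dt.
\]
We first show that, uniformly in $z\in\mathbb R$,
\begin{equation}\label{eq:occupation}
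 c\bar t/G-M(G+X+F)\le\Omega(z)\le M\bar t/G+M(G+X+F).
\end{equation}

Let $\phi(y)=(y-a_n)(a_{n+1}-y)$ on $[a_n,a_{n+1}]$. This function takes
values in $[0,MG^2]$ and is $MG$-Lipschitz. Its second derivative is $-2$
between the points, and its slope jumps by $a_{n+1}-a_{n-1}$ at $a_n$.
Therefore
\[
 \frac{\phi(y+1)+\phi(y-1)}2-\phi(y)=\tilde\psi(y)-1,
\]
where
\[
 \tilde\psi(y)=\sum_n\frac{a_{n+1}-a_{n-1}}2(1-|y-a_n|)_+\asymp G\psi(y).
\]
In a settled state with both firms active, an arrival moves $Y_i$ by $\pm1$
with probabilities $1/2+O(\varepsilon)$. The expected change in
$\phi(Y_i-z)$ is then $\tilde\psi(Y_i-z)-1+O(d)$. In any other state the
expected change is $O(G)$, by \eqref{eq:increments} and the Lipschitz bound,
and $\tilde\psi-1$ is also $O(G)$. Those other states occupy expected time
at most $X+F$. Summing expected changes up to $\tau\wedge T$ gives
\[
 \E\int_0^{\tau\wedge T}\tilde\psi(Y_i(t)-z)\,dt
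 =\bar t+O\bigl(d\bar t+G^2+G(X+F)\bigr).
\]
For small $d$, this proves \eqref{eq:occupation}.

At a rank-1 reset, the chosen price has $k-k_h=Y_i-a_n\ge-M_0$ for some $n$.
The weights $(1-|y-z|)_+$ sum to one over integers $z$. Hence
Lemma~\ref{lem:exposure} gives
\[
 Q_0\le Mh^\gamma\sum_{z\in\mathbb Z,\ z\ge-M_0-1}
       e^{-\kappa_0z}\psi(Y_i-z)+M\varepsilon.
\]
In the other direction, suppose $\psi(Y_i-2m)>0$. A buffer near $k_h+2m$
corresponds to a surplus that vanishes with $h$. By (P2), the relevant point
$a_n$ therefore comes from a feasible price and not from the extension.
Lemma~\ref{lem:menu} says that this price is chosen. By
Lemma~\ref{lem:exposure},
\[
 Q_0\ge ch^\gamma\psi(Y_i-2m).
\]

Resets occur at rate $\alpha$ in every state. The expected sum of
$\psi(Y_i-z)$ over rank-1 resets thus lies between $\alpha(\Omega(z)-F)$ and
$\alpha\Omega(z)$. Substitute the last two displays and
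\eqref{eq:occupation} into \eqref{eq:sum}, and add over firms. This gives
\[
 c\sigma\bar t-M\Xi\le X\le M\sigma\bar t+M\Xi,\qquad
 \Xi=h^\gamma(G+X)+1+F+\varepsilon\bar t.
\]
For small $h$, the term $h^\gamma X$ is absorbed into $X$, which is finite.
By \eqref{eq:F}, the terms $F+\varepsilon\bar t$ are absorbed into
$\sigma\bar t$ and the constant. Finally,
$1+h^\gamma G\le h/\varepsilon$.
\end{proof}

\subsection{Hidden defaults}

Let $v_t$ be the conditional variance of the belief change caused by an
arrival at $t$. The belief is a bounded martingale, so
\begin{equation}\label{eq:variance}
 \Sigma_T:=\E(\mu_{\tau\wedge T}-\mu_0)^2
 =\lambda\,\E\int_0^{\tau\wedge T}v_t\,dt.
\end{equation}
We always have $v_t\le2\varepsilon$. In a settled state,
Table~\ref{tab:law} gives $v_t\le\varepsilon^2$ if both firms are active,
and $v_t\ge c\varepsilon$ otherwise. Thus
\[
 c\varepsilon(X/2-F)\le\Sigma_T\le M\varepsilon^2\bar t+M\varepsilon(X+F).
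\]
By Lemma~\ref{lem:time} and \eqref{eq:F},
\[
 c\varepsilon\sigma\bar t-Mh\le\Sigma_T\le M\varepsilon\sigma\bar t+Mh.
\]
Since $\Sigma_T\le1$, letting $T\to\infty$ gives
$\E\tau\le M/(\varepsilon\sigma)$. In particular, exit occurs almost surely,
so $\lim_T\Sigma_T\ge\dist(\mu_0,\partial I)^2$. For small $h$, the upper
bound then gives $\E\tau\ge c/(\varepsilon\sigma)$. As
$1/(\varepsilon\sigma)=h^{1-\gamma}/\varepsilon^2$, this proves the
hidden-default claim of Proposition~\ref{prop:duration}.

For Proposition~\ref{prop:sales}, let $T\to\infty$ in Lemma~\ref{lem:time}
and \eqref{eq:F}. We obtain $X\asymp1/\varepsilon\asymp\sigma\E\tau$ and
$\varepsilon F=O(h^{1-\gamma})$. The expected time with some firm priced out
lies between $X/2$ and $X$, which gives (i). A priced-out firm sells at rate
at most $\lambda\varepsilon$, and at rate at least
$\lambda\varepsilon(1-q)$ in settled states. This gives (ii). Any other
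observation either moves the belief by at most $\varepsilon$, or is a
non-purchase when both firms are active. The latter occurs only in unsettled
states, at rate at most $\lambda\varepsilon$. These observations contribute
at most $\lambda\varepsilon^2\E\tau+\lambda\varepsilon F=O(h^{1-\gamma})$,
which gives (iii).

\subsection{Observed defaults}

The argument here follows the fixed-price one in \citet{LA}. In a settled
state, an arrival is a visible switch with probability $\varepsilon/2$, and
a switch discloses the signal. Hence $v_t\ge c\varepsilon$ in those states,
while $v_t\le2\varepsilon$ in all states before exit. Identity
\eqref{eq:variance} yields
\[
 c\varepsilon(\bar t-F)\le\Sigma_T\le M\varepsilon\bar t.
\]
Using \eqref{eq:F} and letting $T\to\infty$ as above gives
$\E\tau_O\asymp1/\varepsilon$. This completes the proof of
Proposition~\ref{prop:duration}.

\section{Existence}\label{app:existence}

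\subsection{Equilibrium on compact price sets}

Write $\omega=(\mu,p_A,p_B)$ for a state in the compact set
$[0,1]\times\PP_A\times\PP_B$. Let $\omega|_ip$ be the state after firm $i$
resets to $p$. For use in the next subsection, we allow the firm to pay a
continuous fine $\Pi_i(\omega,p)\ge0$ at a reset, measured in units of
$V_i$. The fine is zero at its highest feasible price. The original game has
no fines.

A consumer has finitely many plans: buy the default, exit, or compare and
assign an outcome to each signal. A decision rule is a joint law of types
and plans with the given type marginal. It is admissible at $\omega$ if it
uses only optimal plans and, for each default, gives probability zero to at
least one of the two non-comparing plans. Admissible rules exist. Rules with
a fixed type marginal form a weakly compact set. Since plan payoffs are
continuous in states and types, admissibility is preserved when states and
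rules converge. The likelihoods generated by admissible rules therefore form
a nonempty correspondence with compact graph.

Let $\EE$ assign to each state a nonempty subset of $[0,\overline p]^2$, and
suppose its graph is closed. The lowest payoff
$\underline v_i(\omega)=\min\{v_i:v\in\EE(\omega)\}$ is lower
semicontinuous. A \emph{reset payoff} for $i$ at $\omega$ is obtained by
choosing $p\in\PP_i$ and $v\in\EE(\omega|_ip)$ such that
\begin{equation}\label{eq:ic}
 v_i-\Pi_i(\omega,p)\ge\underline v_i(\omega|_ip')-\Pi_i(\omega,p')
 \qquad\text{for all }p'\in\PP_i,
\end{equation}
and then subtracting the fine from $v_i$. A pair maximizing the left side
exists and satisfies \eqref{eq:ic}. By lower semicontinuity, the constraint
is closed in $(\omega,p,v)$. Reset payoffs lie in $[0,\overline p]^2$,
because the highest price carries no fine.

Define $(\mathcal B\EE)(\omega)$ as the set of vectors
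\begin{equation}\label{eq:operator}
 \frac{\rho u+\lambda\sum_ow_ov^o+\alpha v^A+\alpha v^B}{\rho+\Lambda}.
\end{equation}
Here an admissible rule determines the revenue vector $u$ and the
probabilities $w_o$ of the observations. If $w_o>0$, then $v^o$ belongs to
$\EE$ at the Bayesian successor of $\omega$. The vector $v^i$ is a reset
payoff for $i$. The correspondence $\mathcal B\EE$ has nonempty values in
$[0,\overline p]^2$. Its graph is closed: along a convergent sequence, either
$w_o\to0$ and its term vanishes, or the successor states converge. The
operator is monotone, since shrinking $\EE$ removes continuations and
tightens \eqref{eq:ic}.

Start from $\EE_0\equiv[0,\overline p]^2$ and put
$\EE_{n+1}=\mathcal B\EE_n$. The sequence decreases to a correspondence
$\EE_\infty$ with nonempty values and closed graph. By compactness, the
lowest payoffs converge pointwise to those of $\EE_\infty$. Given
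$v\in\EE_\infty(\omega)$, choose a representation \eqref{eq:operator} using
$\EE_n$ for each $n$, and pass to a convergent subsequence. The limiting
continuations lie in every $\EE_n$, and \eqref{eq:ic} survives the limit.
Thus $\EE_\infty\subset\mathcal B\EE_\infty$.

To construct strategies, attach a promised payoff in $\EE_\infty(\omega)$ to
the initial state. Its representation specifies the consumers' rule until
the next event, each firm's reset price, and the next promise. After a
deviation by $i$, use the promise that is worst for $i$, breaking ties by
the lowest payoff for $j$. These selections can be taken to be Borel because
the relevant graphs are compact. Discounting implies that promised and
actual payoffs coincide. Condition \eqref{eq:ic} excludes profitable
one-shot deviations, and hence all profitable deviations. This proves
existence. The second sentence of Proposition~\ref{prop:existence}(i) is
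immediate from the definition.

\subsection{Removing the fines}

Maintain Assumption~\ref{ass:poach} and unrestricted prices. Choose
$\delta>0$ with $\Delta|I|+6\delta<\bar x$ and $3\delta<v_L$. Let the fine
be a continuous function of the surpluses after the reset, with
\[
 \Pi_i=0\ \text{ if }x_i\le\delta\text{ or }x_j\ge\bar x-\delta,\qquad
 \Pi_i>\overline p\ \text{ if }x_i\ge2\delta\text{ and }
 x_j\le\bar x-2\delta.
\]
For $d\le\delta$, the highest feasible price is never fined. Take an
equilibrium of the game with these fines. No firm pays a fine above
$\overline p$, since it can secure zero.

Consider any reset by $i$ with $x_j<\bar x-\delta$. The firm can choose a
price with surplus in $[\sqrt h,2\sqrt h]$. It can repost that price
whenever its surplus is at most $\delta$, and post its highest price
otherwise. This strategy pays no fines. Define $\zeta$ as in
Appendix~\ref{app:consumer}, with $r=\delta/\Delta$. By induction over
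events, the following statements hold before $\zeta$. Expected values move
by at most $\delta/2$, so $x_i\le\delta$. The rival's surplus is below
$\bar x$ until it resets. It is below $5\delta/2$ afterwards, because the
rival avoids the large fine. Ordinary consumers therefore do not compare.
The calculation following \eqref{eq:shortfall} now shows that this strategy
earns at least $R_i(\mu)/2-M\sqrt h$.

Suppose instead that the firm chooses $x_i>\delta$. Apply
Assumption~\ref{ass:poach}(b) at every future date, retaining the surplus
term only until the next event. Since $R_i(\mu_t)$ is a martingale, the
payoff before any fines is at most
\[
 \frac{R_i(\mu)}2-\frac{\rho(1-\varepsilon)c_0\delta}{\rho+\Lambda}
 +\varepsilon\overline p.
\]
For small $h$ this is strictly lower. Consequently the firm chooses
$x_i\le\delta$ whenever $x_j<\bar x-\delta$, and no prescribed action is
fined after any history. A one-shot deviation to a fined price is
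unprofitable even if the fine is waived. All other one-shot deviations have
the same payoff with and without fines. The profile is therefore an
equilibrium of the original game.

Finally, put $f_i=\min_IR_i-3\delta$, and let $U$ be the open
$(\delta/\Delta)$-neighborhood of $I$. If $\mu\in U$ and $p_j\ge f_j$, then
$x_j\le\Delta|I|+4\delta<\bar x-\delta$. Applied to both firms, this bound
gives Assumption~\ref{ass:types}(b). It also implies that firm $i$ resets to
$p_i\ge R_i(\mu)-\delta>f_i$. The equilibrium is orderly, which proves
Proposition~\ref{prop:existence}(ii). The arguments in this appendix apply
under either observation regime.

\begin{thebibliography}{99}\small

\bibitem[Abreu et~al.(1990)]{APS1990}
Abreu, D., D. Pearce, and E. Stacchetti (1990). Toward a theory of
discounted repeated games with imperfect monitoring. \emph{Econometrica} 58,
1041--1063.

\bibitem[Acemoglu et~al.(2022)]{AMMO2022}
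Acemoglu, D., A. Makhdoumi, A. Malekian, and A. Ozdaglar (2022). Learning
from reviews: The selection effect and the speed of learning.
\emph{Econometrica} 90, 2857--2899.

\bibitem[Arieli et~al.(2022)]{AKS2022}
Arieli, I., M. Koren, and R. Smorodinsky (2022). The implications of pricing
on social learning. \emph{Theoretical Economics} 17, 1761--1802. Working
paper: arXiv:1905.03452.

\bibitem[Bose et~al.(2006)]{Bose2006}
Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2006). Dynamic
monopoly pricing and herding. \emph{RAND Journal of Economics} 37, 910--928.

\bibitem[Bose et~al.(2008)]{Bose2008}
Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2008). Monopoly
pricing in the binary herding model. \emph{Economic Theory} 37, 203--241.

\bibitem[Calvo(1983)]{Calvo1983}
Calvo, G. (1983). Staggered prices in a utility-maximizing framework.
\emph{Journal of Monetary Economics} 12, 383--398.

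\bibitem[Caminal and Vives(1996)]{CaminalVives1996}
Caminal, R. and X. Vives (1996). Why market shares matter: An
information-based theory. \emph{RAND Journal of Economics} 27, 221--239.

\bibitem[Caplin and Leahy(1994)]{CaplinLeahy1994}
Caplin, A. and J. Leahy (1994). Business as usual, market crashes, and
wisdom after the fact. \emph{American Economic Review} 84, 548--565.

\bibitem[Diamond(1971)]{Diamond1971}
Diamond, P. (1971). A model of price adjustment. \emph{Journal of Economic
Theory} 3, 156--168.

\bibitem[Gerber and Shiu(1998)]{GerberShiu1998}
Gerber, H. and E. Shiu (1998). On the time value of ruin. \emph{North
American Actuarial Journal} 2, 48--72.

\bibitem[Hann-Caruthers et~al.(2018)]{HMT2018}
Hann-Caruthers, W., V. Martynov, and O. Tamuz (2018). The speed of
sequential asymptotic learning. \emph{Journal of Economic Theory} 173,
383--409.

\bibitem[Harris(1985)]{Harris1985}
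Harris, C. (1985). Existence and characterization of perfect equilibrium in
games of perfect information. \emph{Econometrica} 53, 613--628.

\bibitem[Lee(1998)]{Lee1998}
Lee, I.~H. (1998). Market crashes and informational avalanches.
\emph{Review of Economic Studies} 65, 741--759.

\bibitem[Lukyanov and Azova(2026a)]{LA}
Lukyanov, G. and A. Azova (2026a). Costly comparison and informational
inertia. arXiv:2509.01263, version of October 2026.

\bibitem[Lukyanov and Azova(2026b)]{LA2}
Lukyanov, G. and A. Azova (2026b). Price cuts and the information in
purchases. arXiv:2509.01263, version of November 2026.

\bibitem[Simon and Zame(1990)]{SimonZame1990}
Simon, L. and W. Zame (1990). Discontinuous games and endogenous sharing
rules. \emph{Econometrica} 58, 861--872.

\bibitem[Varian(1980)]{Varian1980}
Varian, H. (1980). A model of sales. \emph{American Economic Review} 70,
651--659.

\bibitem[Vives(1993)]{Vives1993}
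Vives, X. (1993). How fast do rational agents learn? \emph{Review of
Economic Studies} 60, 329--347.

\end{thebibliography}
\end{document}
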